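\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{alg}{Procedure}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tZ}{\widetilde{Z}}

\title{Dimension-Free Concentration of Significant Irreducible Subgroups,
with Application to Data Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample means over adaptively chosen leaves of balanced regression trees can be off by
order $\sqrt{\log(n)\log(d)/k}$, where $n$ is the sample size, $d$ the dimension and $k$ the
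minimum leaf size. We show that the dimension drops out for \emph{discoveries}: subgroups
whose $z$-score exceeds the simultaneous threshold by a fixed factor and cannot be raised by
deleting conditions. Any leaf that clears this level can be pruned to a discovery.
We assume bounded responses, a feature density bounded above and below,
$\log\log n\ll\log d$, and $\log(n)\log(d)\ll k\le n^{1-\delta}$, but no sparsity or smoothness.
Then all discoveries, however they were found, concentrate at the rate
$\sqrt{\log(n)\log\log(n)/k}$, and this rate is sharp. The reason is that, under any one
distribution, only $n^{O(1)}$ of the $d^{\Theta(\log n)}$ available sets of features are in
contention. As an application, we give an exhaustive-search procedure that finds subgroups
at the exact minimax detection threshold of the full sample and then reports asymptotically
valid intervals that are, to first order, as short as for a pre-specified subgroup.
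\end{abstract}

\section{Introduction}

Regression trees are often grown in order to find subgroups with an unusual mean response,
such as patients who benefit from a treatment. The same data are then asked how large the
effect is. Wager and Walther \cite{WW} showed that this is possible at a price. Uniformly over
the leaves of all balanced trees, sample means are within order $\sqrt{\log(n)\log(d)/k}$ of
population means, and in pure noise some leaf has an error this large. The usual alternative is
\emph{honesty} \cite{Cox,AI}: part of the sample is withheld from the search and used only for
estimation. One therefore pays either with intervals that grow with the dimension, or with a
search that sees less data and intervals that rest on fewer observations. This paper asks
whether either payment is necessary.

\paragraph{Theoretical framework}
We work in the model of \cite{WW}, with bounded responses, a feature density bounded above and
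below, and an arbitrary regression function. We take $\log\log n\ll\log d$ and
$\log(n)\log(d)\ll k\le n^{1-\delta}$. As in \cite{WW}, we allow any splitting rule. We differ in
asking for accuracy only on subgroups that pass two checks. The subgroup must be
\emph{significant}, by a fixed margin, after correcting for the search over all leaves. It must
also be \emph{irreducible}, meaning that deleting some of its defining conditions does not make
it more significant. We call such a subgroup a \emph{discovery}. Both checks use the observed
data only.

\paragraph{Main results}
Our first result is that all discoveries concentrate simultaneously at the rate
\[
\sqrt{\log(n)\log\log(n)/k},
\]
which does not involve $d$. This rate cannot be improved. If cut points come from a grid of
bounded size, it becomes $\sqrt{\log(n)/k}$, the rate for a single tree chosen without looking at
the responses. Thus the factor $\sqrt{\log d}$ is needed to decide whether a subgroup is real,
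but not to estimate its effect once it has passed the checks.

The proof rests on a structural theorem. For any bounded regression function, only polynomially
many sets of features can carry a significant irreducible rectangle in the population, although
the search ranges over $d^{\Theta(\log n)}$ sets.

Our second result is that, in the same setting, nearly all of the sample can be used twice. We
give a procedure whose search uses all $n$ observations and attains the minimax detection
threshold, including its constant. After the search, $(1-o(1))n$ of these observations are still
within $O(1/n)$ in total variation of a fresh sample. Ordinary confidence intervals computed from
them are valid and have, to first order, the full-sample length. The procedure relies on
exhaustive search, so this is a statement about statistical limits and not about fast algorithms.

\paragraph{Outline}
Section~\ref{sec:main} states the concentration bound and discusses earlier work.
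Section~\ref{sec:reuse} applies it to data reuse. Section~\ref{sec:theory} develops the structural
theorem, and Section~\ref{sec:lower} gives lower bounds. The remaining proofs are in the appendix.

\section{Concentration of Discoveries}\label{sec:main}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^d\times[-M,M]$. The distribution
may change with $n$. The constants $\alpha\in(0,1/2)$, $\zeta\ge1$ and
$\delta,\varepsilon\in(0,1)$ are fixed throughout.

\begin{assu}[Weak dependence]\label{a:dens}
The law $\mu$ of $X$ has a density $p$ with $\zeta^{-1}\le p\le\zeta$.
\end{assu}

\begin{assu}[Scaling]\label{a:scale}
We have $k\le n^{1-\delta}$, $\log(n)\log(d)/k\to0$ and $\log\log(n)/\log(d)\to0$.
\end{assu}

Assumption~\ref{a:dens} and the second condition of Assumption~\ref{a:scale} are those of
\cite{WW}. The other two conditions say that trees may have logarithmic depth and that $d$ exceeds
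every power of $\log n$.

\subsection{Leaves, Coarsenings and Discoveries}

Following \cite{WW}, a recursive axis-aligned partition is \emph{valid} if every child holds at
least a fraction $\alpha$ of its parent's observations and every leaf holds at least $k$
observations. A valid tree predicts by sample means on the leaves of such a partition, and a
valid forest is an average of valid trees.

Let $R=\prod_jI_j\subseteq[0,1]^d$ be a rectangle. We write $\lambda(R)$ for its volume, $\#R$ for
the number of $X_i$ in it, and $S(R)=\{j:I_j\ne[0,1]\}$ for its \emph{support}. Its sample and
population means are
\[
T(R)=\frac1{\#R}\sum_{i:X_i\in R}Y_i,\qquad T^*(R)=\E[Y\mid X\in R].
\]
Set
\[
s=\left\lfloor\frac{\log(n/k)}{\log(1/(1-\alpha))}\right\rfloor\asymp\log n,\qquad
\beta=\frac{\alpha}{2\zeta^2},\qquad w=\frac{k}{2\zeta n},\qquad \tau=M\sqrt{2s\log d}.
\]

\begin{defi}[Subgroups and coarsenings]
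The class $\cR$ of \emph{subgroups} consists of the rectangles with $|S(R)|\le s$,
$\lambda(R)\ge w$, and $|I_j|\le1-\beta$ for all $j\in S(R)$. For $V\subseteq S(R)$, the
\emph{coarsening} $R_V\in\cR$ keeps the sides $I_j$ with $j\in V$ and replaces the others by $[0,1]$.
\end{defi}

With high probability, $\cR$ contains every node of every valid partition, every $R\in\cR$ has
$\#R\gtrsim k$, and
\begin{equation}\label{eq:uniform}
\sup_{R\in\cR}\sqrt{\#R}\,|T(R)-T^*(R)|\le(1+o(1))\,\tau;
\end{equation}
see Lemmas~\ref{l:dev} and~\ref{l:valid}. This is a version of the bound in \cite{WW}, and it makes
$\tau$ a simultaneous significance threshold. Given a baseline $\theta\in[-M,M]$, such as zero or
the overall mean, define the sample and population scores
\[
Z_\theta(R)=\sqrt{\#R}\,\bigl(T(R)-\theta\bigr),\qquad
z_\theta(R)=\sqrt{n\mu(R)}\,\bigl(T^*(R)-\theta\bigr).
\]
The sample score of a rectangle with no observations is zero.

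\begin{defi}[Discovery]
A subgroup $R\in\cR$ is a \emph{$(t,\kappa)$-discovery} for a score $F$ if
\[
|F(R)|\ge t\qquad\text{and}\qquad|F(R_V)|\le\kappa\,|F(R)|\ \text{ for all }V\subseteq S(R).
\]
\end{defi}

The case $\kappa=1$ is irreducibility, and $\kappa>1$ allows some slack. Asking that a rule be more
significant than its generalizations is a familiar way to remove redundancy in rule mining
\cite{Ham}. If a leaf has $|Z_\theta|\ge t$, then its coarsening with the largest $|Z_\theta|$ is a
$(t,1)$-discovery. This pruning step examines at most $2^s=n^{O(1)}$ rectangles, and it can be
added to any tree algorithm.

\subsection{A Dimension-Free Bound}

Let $\kappa_0=(1-\beta)^{-1/4}>1$. Constants $C$ depend only on the fixed parameters, and all
$o(\cdot)$ and $O(\cdot)$ terms are uniform over the distributions allowed by our assumptions.

\begin{theo}\label{t:main}
Under Assumptions~\ref{a:dens} and~\ref{a:scale}, the following hold with probability $1-O(1/n)$,
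simultaneously for all $\theta\in[-M,M]$.
\begin{enumerate}
\item[(a)] Every $((1+\varepsilon)\tau,\kappa_0)$-discovery $R$ for $Z_\theta$ satisfies
\begin{equation}\label{eq:main}
|T(R)-T^*(R)|\le CM\sqrt{\frac{\log(n)\log\log(n)}{\#R}}.
\end{equation}
\item[(b)] Fix in advance at most $G$ cut points for each feature, where $G$ is a constant. For
the discoveries in (a) that use only these cut points, the bound improves to
$CM\sqrt{\log(n)/\#R}$.
\item[(c)] For any fixed $\kappa\ge1$, every $((1+\varepsilon)\tau,\kappa)$-discovery for
$Z_\theta$ satisfies \eqref{eq:main} with $\log d$ added to the numerator.
\end{enumerate}
\end{theo}

Compared with \eqref{eq:uniform}, part (a) gains a factor of order $\sqrt{\log d/\log\log n}$. The
gain diverges when $d$ is a power of $n$, and it is a power of $n$ when $\log d$ is. The baseline
may depend on the data, and no gap is required between the best subgroup and its competitors.

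Neither check suffices alone. The lower bound of \cite{WW} exhibits, in pure noise and for $d$ a
power of $n$, a valid leaf whose standardized error is of order $\tau$. Pruning it with $\theta=0$
gives an irreducible subgroup whose standardized error is at least as large. With $\theta=-M$, the
leaf itself is significant.

A maximizer of $|Z_\theta|$ over $\cR$ is always irreducible. So exhaustive search, which has the
largest possible error in pure noise, obeys \eqref{eq:main} whenever its maximum exceeds
$(1+\varepsilon)\tau$.

Theorem~\ref{t:main} concerns discoveries and not all leaves. An easier part of its proof gives a
weaker, but still dimension-free, bound for whole forests. Call a split into children $B,B'$
\emph{significant} if
$|T(B)-T(B')|\ge(1+\varepsilon)\tau\{(\#B)^{-1/2}+(\#B')^{-1/2}\}$. For a forest $H$, let $H^*$ be
the forest with the same splits and with population means in its leaves.

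\begin{coro}\label{c:forest}
Under Assumptions~\ref{a:dens} and~\ref{a:scale}, with probability $1-O(1/n)$,
\[
\sup_x|H(x)-H^*(x)|\le CM\log(n)/\sqrt k
\]
for all valid forests $H$ in which each feature that is used has at least one significant split.
\end{coro}

This covers the guess-and-check forests of \cite{WW}, without their sparsity assumption. It
improves on \eqref{eq:uniform} when $\log d\gg\log n$.

\subsection{Relation to Post-Selection Inference}

Simultaneous inference in the sense of Berk et al.\ \cite{Berk} protects against every selection
rule by covering every possible target. Conditional inference \cite{FST} instead adjusts for one
specified rule; see \cite{NGW,Nak} for CART. Theorem~\ref{t:main} keeps the protection against
arbitrary rules and asks only that the reported subgroup pass the two checks.

The nearest statistical idea is due to Zrnic and Fithian \cite{ZF1,ZF2}, who correct only for
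targets that could plausibly have been selected. Their gain depends on the instance, and is large
when few targets are competitive. We prove a worst-case statement of this kind for rectangles:
for every bounded regression function, few supports are competitive.

The nearest combinatorial result is due to Gopalan, Levin and Wieder \cite{GLW}. They count the
minimal skewed subcubes of a distribution on the Boolean cube, and the idea that minimality and an
orthogonal expansion give a count free of $d$ appears there. Their minimality compares raw skews.
Their bound is exponential in the codimension, with a base that grows with the codimension and
with the inverse skew, so it is superpolynomial at depth $\log n$. We compare standardized scores
and obtain a polynomial count by a different argument.

\section{Using the Same Data for Search and Inference}\label{sec:reuse}

Theorem~\ref{t:main} leaves a factor $\sqrt{\log(n)\log\log(n)}$, because an arbitrary analyst can
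still choose the luckiest discovery. We remove this factor by leaving that choice to a small part
of the sample. Call the first $m$ observations the \emph{pilot} and the others the \emph{main
sample}, where
\begin{equation}\label{eq:pilot}
\frac{\log\log n}{\log d}\ll\frac mn\ll1.
\end{equation}
Let $\tZ_\theta(R)$ be $\sqrt{n/m}$ times the score $Z_\theta(R)$ computed from the pilot alone.

\begin{alg}[Search, confirm, estimate]\label{alg}
Take a baseline $\theta\in[-M,M]$ that is fixed or computed from the pilot.
\begin{enumerate}
\item Using all $n$ observations, find all $((1+\varepsilon)\tau,\kappa_0)$-discoveries for
$Z_\theta$.
\item Keep those that are also $((1+2\varepsilon)\tau,1)$-discoveries for $\tZ_\theta$. Call this
collection $\cD$.
\item If $\cD\neq\emptyset$, choose $L\in\cD$ by any rule that uses only $\cD$ and the pilot.
Report the usual normal interval $I$ of level $1-a$ for $T^*(L)$, based on the mean and variance
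of the main-sample responses in $L$.
\end{enumerate}
\end{alg}

The main sample does almost all of the work in Step 1, and it is used again, without correction,
in Step 3.

\begin{theo}\label{t:reuse}
Suppose that Assumptions~\ref{a:dens} and~\ref{a:scale} and condition \eqref{eq:pilot} hold.
\begin{enumerate}
\item[(a)] With probability $1-O(1/n)$, the following are true. Every $R\in\cD$ has
$|z_\theta(R)|\ge(1+\varepsilon)\tau$. Every $R\in\cR$ with $|z_\theta(R)|\ge(1+3\varepsilon)\tau$
has a coarsening $R'\in\cD$ with $|z_\theta(R')|\ge(1-o(1))|z_\theta(R)|$. If in addition
$|z_\theta(R_V)|\le(1-\varepsilon)|z_\theta(R)|$ for all $V\subsetneq S(R)$, then $R$ itself is in
$\cD$.
\item[(b)] The joint law of the pilot, $\cD$ and the main sample is within $O(1/n)$ in total
variation of the joint law of the pilot, $\cD$ and an independent new sample of size $n-m$.
\item[(c)] Suppose that $\operatorname{Var}(Y\mid X)/M^2$ is bounded away from zero. Then
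\[
\PP\bigl[\cD\ne\emptyset,\ T^*(L)\notin I\bigr]=a\,\PP[\cD\ne\emptyset]+o(1),
\]
and $I$ has half-length
$(1+o_P(1))\,\Phi^{-1}(1-a/2)\sqrt{\operatorname{Var}(Y\mid X\in L)/\#L}$, where $\#L$ is the
count in the full sample.
\end{enumerate}
\end{theo}

Theorem~\ref{t:detect} below shows that, in the worst case over responses bounded by $M$, no method
can detect a subgroup with score $(1-\varepsilon)\tau$. Since $\varepsilon$ is arbitrary,
Procedure~\ref{alg} loses nothing to first order in either detection or interval length. By
contrast, withholding a fraction $h$ of the data multiplies the detection threshold of the search
by $(1-h)^{-1/2}$ and the interval length by $h^{-1/2}$. Keeping the first factor near one makes
the second diverge. Data carving \cite{FST} and chiseling \cite{CSJ} recover some of this loss, and
do so without Assumption~\ref{a:dens}. We are not aware of an earlier method that removes both
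losses in this problem.

Part (b) is not limited to intervals for one subgroup. One may build any tree or contrast from
$\cD$ and the pilot, and then apply to the main sample any analysis that would be valid on new
data. Error probabilities change by $O(1/n)$.

\subsection{Proof Sketch}

By the proof of Theorem~\ref{t:main}, everything that survives Step 1 has its support in a fixed
but unknown list of polynomial size. The pilot is too small to search $\cR$, but it is large enough
to estimate all scores on this list to relative error $o(1)$ and additive error $o(\tau)$. On the
list, therefore, the test in Step 2 implies the test in Step 1. The main sample only removes
subgroups outside the list, and with high probability it removes all of them. So $\cD$ agrees with
a function of the pilot alone.

The principle that a selection costs nothing when it is predictable is well known. It is used for
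the lasso, under sparsity and separation conditions, in \cite{ZWS}. Here predictability comes from
the geometry of rectangles and needs no condition on the signal.

\section{Theoretical Development}\label{sec:theory}

\subsection{Notation}

From now on we rescale so that $M=1$ and take $n$ large. We write
$\ell_n=\log(n)\log\log(n)$ and $f(x)=\E[Y\mid X=x]$, and we define constants
$\rho,\gamma,c\in(0,1)$ by
\[
\rho=\sqrt{1-\beta},\qquad\gamma=(1+\rho)/2,\qquad 6^{c}=\gamma^{-1/2}.
\]
The Lebesgue average of $g$ over $R$ is $\langle g\rangle_R$. Every $g\in L^2([0,1]^d)$ has an
orthogonal decomposition $g=\sum_{U\subseteq\{1,\dots,d\}}g_U$, in which $g_U$ depends only on the
coordinates in $U$ and integrates to zero in each of them \cite{ES}. It follows that, for
$R\in\cR$ and $V\subseteq S(R)$,
\begin{equation}\label{eq:anova}
\langle g\rangle_{R_V}=\sum_{U\subseteq V}\langle g_U\rangle_R,\qquad
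|\langle g_U\rangle_R|\le\|g_U\|_2/\sqrt w.
\end{equation}

\subsection{A Short List of Supports}\label{sec:list}

Let $\cS_\kappa$ consist of the empty set and the supports of all $(1,\kappa)$-discoveries for the
population scores $z_\theta$, $\theta\in[-1,1]$. This family is not random.

\begin{theo}\label{t:list}
Under Assumptions~\ref{a:dens} and~\ref{a:scale}, for each fixed $\kappa\ge1$ we have
$|\cS_\kappa|\le(nd)^C$. If $\kappa<(1-\beta)^{-1/2}$, then $|\cS_\kappa|\le n^C$.
\end{theo}

Call a set $U$ with $|U|\le s$ \emph{heavy} if
\[
\|(fp)_U\|_2+\|p_U\|_2\ge\sqrt w\,(\gamma/4)^s/n,
\]
and \emph{light} otherwise. By orthogonality, there are at most
$4\zeta^2n^2w^{-1}(4/\gamma)^{2s}=n^{O(1)}$ heavy sets. Their union $J$ also has size $n^{O(1)}$.
If $R\in\cR$ has support $S$ and $j\in S\setminus J$, then all subsets of $S$ containing $j$ are
light. Hence \eqref{eq:anova} gives
\begin{equation}\label{eq:light}
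\bigl|\langle fp\rangle_R-\langle fp\rangle_{R_{S\setminus\{j\}}}\bigr|
+\bigl|\langle p\rangle_R-\langle p\rangle_{R_{S\setminus\{j\}}}\bigr|\le1/n.
\end{equation}

This shows that features outside $J$ hardly matter. But $J$ may contain all the features when $d$
is a power of $n$, and counting its subsets still leaves $n^{\Theta(\log n)}$ supports. The main
step is to show that a single heavy set captures a constant fraction of the support of a
discovery, on many scales at once. Fix an integer $u_0\ge1$ so large that
\begin{equation}\label{eq:u0}
\kappa\zeta\Bigl\{\prod_{i\ge0}\bigl(1+\gamma^{u_i/2}\bigr)-1\Bigr\}\le\frac12,
\qquad\text{where }u_i=2^iu_0.
\end{equation}

\begin{lemm}\label{l:blocks}
Let $S\in\cS_\kappa$, and let $D_0,\dots,D_b$ be disjoint subsets of $S$ with $|D_i|=u_i$. Then
some heavy $U\subseteq S$ satisfies $|U\cap D_i|>cu_i$ for every $i$.
\end{lemm}

The idea is that deleting $u$ conditions from a discovery shrinks its effect by a factor of order
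$\rho^u$. A polynomial of low degree cannot fall off this fast, so the effect must involve a
high-order component. The use of Chebyshev polynomials to make such an argument precise is in the
spirit of \cite{LN}. The next lemma turns this property into a count. It is a pointwise variant of
Shearer's entropy argument \cite{CGFS}. We write $x(U)=\sum_{j\in U}x_j$.

\begin{lemm}\label{l:count}
Let $\cS$ and $\cU$ be families of subsets of $\{1,\dots,d\}$, where the members of $\cS$ have size
at most $s$, and let $c'\in(0,1)$. Suppose that for every $S\in\cS$ and every $x\in[0,\infty)^S$
there is a $U\in\cU$ with $U\subseteq S$ and $x(U)\ge c'x(S)$. Then
$|\cS|\le(s+1)(2^s|\cU|)^{1/c'}$.
\end{lemm}

\subsection{Uniform Concentration over a List}

For a family $\cS$ of sets of size at most $s$, let $\cB(\cS)$ be the class of all rectangles of
volume at least $w$ whose support is contained in a member of $\cS$.

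\begin{lemm}\label{l:dev}
Under Assumptions~\ref{a:dens} and~\ref{a:scale}, there is a constant $C_0$ with the following
property. Let $\cS\ne\emptyset$ be non-random, let $t=\log|\cS|+C_0\ell_n$, and consider a sample of
size $n'$ with $t=o(n'w)$. With probability at least $1-1/n$, uniformly over $R\in\cB(\cS)$, the
counts and means of this sample satisfy
\[
\#R=(1+o(1))\,n'\mu(R),\qquad\sqrt{\#R}\,|T(R)-T^*(R)|\le(1+o(1))\sqrt{2t}.
\]
\end{lemm}

For the full sample the condition on $t$ always holds, because
$t\le s\log(d+1)+C_0\ell_n=(1+o(1))\,s\log d=o(k)$. Let $\cE_0$ be the event of the lemma for the
full sample and the family of all sets of size at most $s$. On $\cE_0$ we have
\eqref{eq:uniform}.

\begin{lemm}\label{l:valid}
On $\cE_0$, every node of every valid partition belongs to $\cR$.
\end{lemm}

\subsection{Proof of Theorem~\ref{t:main}}\label{sec:proofmain}

Let $e(R)=\sqrt{\#R}\,(T(R)-T^*(R))$, which does not depend on $\theta$. On $\cE_0$, uniformly in
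$\theta$ and $R\in\cR$,
\begin{equation}\label{eq:decomp}
Z_\theta(R)=(1+o(1))\,z_\theta(R)+e(R),\qquad|e(R)|\le(1+o(1))\,\tau.
\end{equation}
Let $R$ be a $((1+\varepsilon)\tau,\kappa)$-discovery for $Z_\theta$. By \eqref{eq:decomp},
\[
|z_\theta(R)|\ge\frac{\varepsilon}{2+2\varepsilon}|Z_\theta(R)|\ge1,\qquad
|z_\theta(R_V)|\le2(\kappa+1)|Z_\theta(R)|\quad\text{for all }V\subseteq S(R).
\]
So $S(R)\in\cS_K$ for the constant $K=4(\kappa+1)(1+\varepsilon)/\varepsilon$. Apply
Lemma~\ref{l:dev} to $\cS_K$ and use the first bound of Theorem~\ref{t:list}. With probability
$1-O(1/n)$, every such $R$ and all of its coarsenings then have $|e|\le C\sqrt{\ell_n+\log d}$.
This proves (c).

This error is $o(\tau)$, so we can repeat the argument with it. If $\kappa=\kappa_0$, then
\eqref{eq:decomp} now gives $|z_\theta(R_V)|\le(\kappa_0+o(1))|z_\theta(R)|$. Hence
\begin{equation}\label{eq:inlist}
S(R)\in\cS^*:=\cS_{\kappa_1},\qquad\kappa_1=(1-\beta)^{-1/3}.
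\end{equation}
By the second bound of Theorem~\ref{t:list}, $|\cS^*|\le n^C$. Lemma~\ref{l:dev} applied to $\cS^*$
proves (a).

For (b), there are at most $n^C(2G+4)^{2s}=n^{O(1)}$ grid rectangles with support in $\cS^*$. For
each of them, Hoeffding's inequality, conditionally on which observations fall in $R$, gives
$\PP[|e(R)|>x]\le2e^{-x^2/2}$. A union bound completes the proof. \qed

\section{Lower Bounds}\label{sec:lower}

The factor $\log\log n$ in Theorem~\ref{t:main} comes from the freedom to move order $\log n$ cut
points, and it cannot be removed.

\begin{theo}\label{t:sharp}
Under Assumption~\ref{a:scale}, there are a constant $c_1>0$ and distributions with uniform $X$ and
$|Y|\le M$ such that, with probability tending to one, some $((1+\varepsilon)\tau,1)$-discovery $R$
for $Z_0$ has
\[
|T(R)-T^*(R)|\ge c_1M\sqrt{\log(n)\log\log(n)/\#R}.
\]
\end{theo}

The next result shows that the threshold in Theorem~\ref{t:reuse} is exact (take $h=0$), and it
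quantifies the loss from withholding data. Its proof is a truncated second moment argument of a
standard kind; see, e.g., \cite{BI}.

\begin{theo}\label{t:detect}
Suppose that Assumption~\ref{a:scale} holds, and fix $h\in[0,1)$ and $0<b<(1-h)^{-1/2}$. Under
$P_0$, let $X$ be uniform and let $Y=\pm M$ be an independent fair sign. There are distributions
$P_S$, indexed by the sets $S$ of $s$ features, with uniform $X$ and $Y\in\{\pm M\}$, such that:
\begin{enumerate}
\item[(a)] under $P_S$, some $R_S\in\cR$ has $z_0(R_S)=(b-o(1))\tau$;
\item[(b)] every test of $P_0$ against $\{P_S\}$ based on $\lfloor(1-h)n\rfloor$ observations has
type I error plus worst-case type II error at least $1-o(1)$.
\end{enumerate}
\end{theo}

\begin{thebibliography}{99}\small
\bibitem{AI} S. Athey and G. Imbens. Recursive partitioning for heterogeneous causal effects.
\emph{Proc. Natl. Acad. Sci. USA} 113, 2016.
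\bibitem{Berk} R. Berk, L. Brown, A. Buja, K. Zhang and L. Zhao. Valid post-selection inference.
\emph{Ann. Statist.} 41, 2013.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.
\bibitem{Bou} O. Bousquet. A Bennett concentration inequality and its application to suprema of
empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 2002.
\bibitem{BI} C. Butucea and Yu. Ingster. Detection of a sparse submatrix of a high-dimensional
noisy matrix. \emph{Bernoulli} 19, 2013.
\bibitem{CSJ} N. Cheng, A. Spector and L. Janson. Chiseling: powerful and valid subgroup selection
via interactive machine learning. arXiv:2509.19490, 2025.
\bibitem{CGFS} F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for
ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43, 1986.
\bibitem{Cox} D. R. Cox. A note on data-splitting for the evaluation of significance levels.
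\emph{Biometrika} 62, 1975.
\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9, 1981.
\bibitem{FST} W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection.
arXiv:1410.2597, 2014.
\bibitem{GLW} P. Gopalan, R. Levin and U. Wieder. Finding skewed subcubes under a distribution.
arXiv:1911.07378, 2019.
\bibitem{Ham} W. H\"am\"al\"ainen. Kingfisher: an efficient algorithm for searching for both
positive and negative dependency rules with statistical significance measures.
\emph{Knowl. Inf. Syst.} 32, 2012.
\bibitem{LN} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica} 10, 1990.
\bibitem{Nak} T. Nakamura. Selective inference for CART with binary outcomes. arXiv:2609.24949, 2026.
\bibitem{NGW} A. Neufeld, L. Gao and D. Witten. Tree-values: selective inference for regression
trees. \emph{J. Mach. Learn. Res.} 23, 2022.
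\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{WW} S. Wager and G. Walther. Adaptive concentration of regression trees, with application
to random forests. arXiv:1503.06388, 2015.
\bibitem{Wal} G. Walther. Optimal and fast detection of spatial clusters with scan statistics.
\emph{Ann. Statist.} 38, 2010.
\bibitem{ZWS} S. Zhao, D. Witten and A. Shojaie. In defense of the indefensible: a very naive
approach to high-dimensional inference. \emph{Statist. Sci.} 36, 2021.
\bibitem{ZF1} T. Zrnic and W. Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.
\bibitem{ZF2} T. Zrnic and W. Fithian. A flexible defense against the winner's curse.
arXiv:2411.18569, 2024.
\end{thebibliography}

\appendix

\section{The Short List of Supports}

\subsection{Proof of Lemma~\ref{l:blocks}}

Let $R$ be a $(1,\kappa)$-discovery for $z_\theta$ with support $S$. Put $g=(f-\theta)p$,
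$A(V)=\langle g\rangle_{R_V}$ and $a_U=\langle g_U\rangle_R$. By \eqref{eq:anova},
$A(V)=\sum_{U\subseteq V}a_U$, and $|a_U|\le(\gamma/4)^s/n$ when $U$ is light. The population score
is
\begin{equation}\label{eq:zA}
z_\theta(R_V)=A(V)\sqrt{n\lambda(R_V)/\langle p\rangle_{R_V}}.
\end{equation}
We have $\lambda(R)/\lambda(R_V)\le\rho^{2|S\setminus V|}$ and $\zeta^{-1}\le p\le\zeta$. The two
properties of a discovery therefore give
\begin{equation}\label{eq:decay}
|A(S)|\ge(\zeta n)^{-1/2},\qquad|A(V)|\le\kappa\zeta\,\rho^{|S\setminus V|}\,|A(S)|.
\end{equation}

Consider the polynomial
\[
P(t_0,\dots,t_b)=\sum_{U\subseteq S}a_U\prod_it_i^{|U\cap D_i|}.
\]
For $t\in[0,1]^{b+1}$ it equals $\E A(V)$, where the random set $V\subseteq S$ contains each element
of $D_i$ independently with probability $t_i$, and contains all other elements of $S$. So
$P(1,\dots,1)=A(S)$, and by \eqref{eq:decay},
\begin{equation}\label{eq:Pbound}
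|P(t)|\le\kappa\zeta\,|A(S)|\prod_i\{t_i+(1-t_i)\rho\}^{u_i}.
\end{equation}
The $i$-th factor equals $1$ when $t_i=1$, and is at most $\gamma^{u_i}$ when $t_i\le1/2$.

For each integer $r\ge0$ there is a signed measure $\nu$ on $[0,1/2]$, of total variation at most
$6^r$, with $\int Q\,d\nu=Q(1)$ for all polynomials $Q$ of degree at most $r$. For $r=0$, take a
point mass. For $r\ge1$, use Lagrange interpolation at the $r+1$ extremal points in $[0,1/2]$ of
$\mathsf T_r(4t-1)$, where $\mathsf T_r$ is the Chebyshev polynomial. The values of the Lagrange
basis at $t=1$ alternate in sign, so their absolute values sum to
$\mathsf T_r(3)\le(3+\sqrt8)^r\le6^r$.

Let $\nu_i$ be this measure for $r=\lfloor cu_i\rfloor$. Its total variation is at most
$\gamma^{-u_i/2}$. Let $\Lambda=\bigotimes_i(\delta_1-\nu_i)$, where $\delta_1$ is the unit mass at
$1$. Expanding the product and using \eqref{eq:Pbound} and \eqref{eq:u0}, we get
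\[
\Bigl|\int P\,d\Lambda-A(S)\Bigr|
\le\kappa\zeta\,|A(S)|\Bigl\{\prod_i\bigl(1+\gamma^{u_i/2}\bigr)-1\Bigr\}\le\frac{|A(S)|}2.
\]
Hence $|\int P\,d\Lambda|\ge(\zeta n)^{-1/2}/2$.

On the other hand, the monomial of $U$ has integral zero if $|U\cap D_i|\le cu_i$ for some $i$.
Every other monomial has integral at most $\prod_i(1+\gamma^{-u_i/2})\le(2/\gamma)^s$ in absolute
value. If all of these other sets $U$ were light, we would have
\[
\Bigl|\int P\,d\Lambda\Bigr|\le2^s\,(2/\gamma)^s\,(\gamma/4)^s/n=1/n.
\]
This is a contradiction for $n>4\zeta$. \qed

\subsection{Proof of Lemma~\ref{l:count}}

It suffices to show that the number $N$ of members of a given size $r\le s$ is at most
$(2^s|\cU|)^{1/c'}$. Write each such member as an increasing sequence $S=(j_1,\dots,j_r)$. Let
$\pi_i(S)$ be the probability that a uniformly chosen member has $i$-th entry $j_i$, given that it
begins with $j_1,\dots,j_{i-1}$. Then $\prod_i\pi_i(S)=1/N$.

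Apply the hypothesis to the weights $x_{j_i}=-\log\pi_i(S)$, which sum to $\log N$. This assigns to
$S$ a set $U\in\cU$, occupying some set of positions $Q\subseteq\{1,\dots,r\}$, such that
\[
\prod_{i\notin Q}\pi_i(S)\ge N^{-(1-c')}.
\]

Now fix a pair $(Q,U)$ and generate a random sequence from left to right. At the positions in $Q$,
write the elements of $U$ in order. At each other position, draw from the conditional law of the
next entry of a uniform member, given the current prefix. Stop if the prefix belongs to no member.
A member $S$ assigned to $(Q,U)$ is produced with probability $\prod_{i\notin Q}\pi_i(S)$. So at most
$N^{1-c'}$ members are assigned to any one pair, and $N\le2^s|\cU|N^{1-c'}$. \qed

\subsection{Proof of Theorem~\ref{t:list}}

Let $\cU$ consist of the heavy sets and all sets of size at most $u_0$. We check the hypothesis of
Lemma~\ref{l:count} with $c'=c/4$. Given $S\in\cS_\kappa$ and weights $x$, sort $S$ by decreasing
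weight. Cut it into consecutive blocks $D_0,D_1,\dots$ of sizes $u_0,u_1,\dots$, where the last block
may be incomplete.

If $x(D_0)\ge x(S)/2$, take $U=D_0$. Otherwise, apply Lemma~\ref{l:blocks} to the complete blocks.
Each block $D_{i+1}$ follows a complete block $D_i$, has at most $2u_i$ elements, and has no weight
above $\min_{j\in D_i}x_j$. The heavy set $U$ from the lemma thus satisfies
\[
x(U\cap D_i)\ge cu_i\min_{j\in D_i}x_j\ge(c/2)\,x(D_{i+1}).
\]
Summing over $i$ gives $x(U)\ge(c/2)\,x(S\setminus D_0)\ge(c/4)\,x(S)$. Since $2^s=n^{O(1)}$ and
$|\cU|\le n^{O(1)}+(d+1)^{u_0}$, Lemma~\ref{l:count} yields $|\cS_\kappa|\le(nd)^C$.

Now let $\kappa<(1-\beta)^{-1/2}$, and suppose that a $(1,\kappa)$-discovery $R$ for $z_\theta$ has
support $S$ containing some $j\notin J$. By \eqref{eq:light}, \eqref{eq:zA} and
$|A(S)|\ge(\zeta n)^{-1/2}$,
\[
|z_\theta(R_{S\setminus\{j\}})|=(1+o(1))\,|I_j|^{-1/2}\,|z_\theta(R)|>\kappa\,|z_\theta(R)|,
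\]
a contradiction. So all members of $\cS_\kappa$ are subsets of $J$, and we may restrict $\cU$ to
subsets of $J$. Then $|\cU|\le n^{O(1)}+(|J|+1)^{u_0}=n^{O(1)}$, which gives the second bound. \qed

\section{Concentration over Rectangles}

\subsection{Proof of Lemma~\ref{l:dev}}

We first localize, using a multiscale grid of the kind in \cite{Wal,WW}. Fix $S\in\cS$ and let
$R\in\cB(\{S\})$. For $j\in S$, define the integer $a_j\ge0$ by $2^{-a_j}\le|I_j|<2^{1-a_j}$, and
round the endpoints of $I_j$ outward to multiples of $2^{-a_j}/(2s)$. This gives a closed
\emph{envelope} $E\supseteq R$ with $\lambda(E)\le(1+1/s)^s\lambda(R)$, so that
$\mu(E)\le3\zeta^2\mu(R)$. Given $a_j$, there are at most $12s^22^{a_j}$ choices for the rounded
side. Moreover $\sum_ja_j\le s+\log_2(1/w)=O(s)$, which leaves $e^{O(s)}$ sequences $(a_j)$. Each $S$
therefore has $e^{O(s\log s)}=e^{O(\ell_n)}$ envelopes.

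Fix $S$ and $E$. As $R$ ranges over the rectangles with envelope $E$, consider the functions
\[
\frac{(y-T^*(R))\,1_R(x)}{\sqrt{\mu(R)}}\qquad\text{and}\qquad\frac{1_R(x)-\mu(R)}{\sqrt{\mu(R)}}.
\]
They have mean zero and variance at most $1$, and they are bounded by $B=2\sqrt{\zeta/w}$. Let $W$
be the supremum of $|\sum_i\psi(X_i,Y_i)|$ over these functions $\psi$.

Rectangles on $s$ given coordinates have VC dimension at most $2s$, so the expected supremum of
their Rademacher sums over $N$ fixed points is $O(\sqrt{sN})$ \cite[Ch.~13]{BLM}. Only the points
in $E$ contribute here. By symmetrization and contraction, the centered sums of $Y_i1_R(X_i)$ and
of $1_R(X_i)$ thus have expected suprema $O(\sqrt{sn'\mu(E)})$. Since $|T^*(R)|\le1$ and
$\mu(E)\le3\zeta^2\mu(R)$, we get $\E W=O(\sqrt{sn'})$.

Bousquet's inequality \cite{Bou} states that, with probability at least $1-e^{-t}$,
\[
W\le\E W+\sqrt{2t\,(n'+2B\,\E W)}+Bt/3.
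\]
Because $s=o(t)$ and $t=o(n'w)$, the right side is $(1+o(1))\sqrt{2tn'}$. For $C_0$ large, a union
bound over all $S$ and $E$ has total probability at most $1/n$. Outside this event,
$|\#R-n'\mu(R)|\le W\sqrt{\mu(R)}=o(n'\mu(R))$, and
\[
\sqrt{\#R}\,|T(R)-T^*(R)|\le W\sqrt{\mu(R)/\#R}\le(1+o(1))\sqrt{2t}. \qed
\]

\subsection{Proof of Lemma~\ref{l:valid}}

A node at depth $r$ holds between $k$ and $(1-\alpha)^rn$ observations, so $r\le s$. If its volume
were less than $w$, it would lie in a rectangle of volume exactly $w$ on the same coordinates. On
$\cE_0$, that rectangle holds at most $(1+o(1))n\zeta w<k$ observations. So all nodes have volume at
least $w$.

Suppose that a node $A$ is split along $j$ into $B$ and $B'$. Since $\#B'\ge\alpha\,\#A$, on $\cE_0$
we have $\lambda(B')\ge(1-o(1))\alpha\zeta^{-2}\lambda(A)\ge\beta\lambda(A)$. Hence the $j$-th side
of $B$, and of each of its descendants, has length at most $1-\beta$. \qed

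\subsection{Proof of Corollary~\ref{c:forest}}

Work on $\cE_0$, and consider a valid split along $j\notin J$ with children $B,B'\in\cR$. Deleting
the $j$-th condition from $B$ or from $B'$ gives the same rectangle. Since
$T^*(R)=\langle fp\rangle_R/\langle p\rangle_R$, \eqref{eq:light} shows that
$|T^*(B)-T^*(B')|=O(1/n)$. By \eqref{eq:uniform}, the split is not significant.

All leaves of the forests in question therefore have support in $J$. Apply Lemma~\ref{l:dev} to the
subsets of $J$ of size at most $s$. Here $t\le s\log(|J|+1)+C_0\ell_n=O(\log^2n)$. This bounds the
error in every leaf by $C\log(n)/\sqrt k$, and averaging over trees gives the claim. \qed

\section{Data Reuse}

\subsection{Proof of Theorem~\ref{t:reuse}}

Let $\cR^*=\cR\cap\cB(\cS^*)$. This class is not random, and it is closed under coarsening. Apply
Lemma~\ref{l:dev} to $\cS^*$, for which $t=O(\ell_n)$, once for the full sample and once for the
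pilot. The second application is allowed because
$mw\gg(m/n)\log(n)\log(d)\gg\ell_n$ by \eqref{eq:pilot}. The rescaled pilot error is
$O(\sqrt{\ell_nn/m})=o(\tau)$. So there is an event $\cE$ of probability $1-O(1/n)$ on which
\eqref{eq:inlist} holds for everything found in Step 1, and on which
\begin{equation}\label{eq:both}
Z_\theta(R)=(1+o(1))\,z_\theta(R)+o(\tau),\qquad\tZ_\theta(R)=(1+o(1))\,z_\theta(R)+o(\tau),
\end{equation}
uniformly in $\theta$ and $R\in\cR^*$. Define
\[
\cD^\circ=\bigl\{R\in\cR^*:R\text{ is a }((1+2\varepsilon)\tau,1)\text{-discovery for }\tZ_\theta\bigr\}.
\]
For a given distribution, $\cD^\circ$ is a function of the pilot alone.

We claim that $\cD=\cD^\circ$ on $\cE$. The inclusion $\cD\subseteq\cD^\circ$ follows from
\eqref{eq:inlist}. Conversely, let $R\in\cD^\circ$. By \eqref{eq:both},
\[
|Z_\theta(R)|=(1+o(1))|\tZ_\theta(R)|,\qquad
|Z_\theta(R_V)|\le(1+o(1))|\tZ_\theta(R)|\quad\text{for all }V\subseteq S(R).
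\]
Since $\kappa_0>1$, it follows that $R$ passes Step 1, and so $R\in\cD$.

\emph{Part (a).} We work on $\cE$. The first statement follows from \eqref{eq:both}. For the second,
let $R^\dagger$ maximize $|z_\theta|$ among the coarsenings of $R$. It is a $(1,1)$-discovery for
$z_\theta$, so $R^\dagger\in\cR^*$. Let $R'$ maximize $|\tZ_\theta|$ among the coarsenings of
$R^\dagger$. Then $R'\in\cR^*$ is irreducible for $\tZ_\theta$, and
\[
|\tZ_\theta(R')|\ge|\tZ_\theta(R^\dagger)|\ge(1-o(1))|z_\theta(R)|\ge(1+2\varepsilon)\tau.
\]
So $R'\in\cD^\circ$, and \eqref{eq:both} gives $|z_\theta(R')|\ge(1-o(1))|z_\theta(R)|$. Under the
additional condition, $R^\dagger=R$, and \eqref{eq:both} forces $R'=R$.

\emph{Part (b).} With $\cD^\circ$ in place of $\cD$, the two laws are equal, because the main sample
is independent of the pilot. Each replacement changes the law by at most $\PP[\cE^c]=O(1/n)$.

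\emph{Part (c).} Let $L^\circ$ be the result of applying the rule of Step 3 to $\cD^\circ$, so that
$L=L^\circ$ on $\cE$. Condition on the pilot and on any auxiliary randomness in the rule, with
$\cD^\circ\ne\emptyset$. The number of main-sample points in $L^\circ$ is binomial, with mean at
least $(n-m)w/\zeta\to\infty$. Given this number, their responses are independent draws from the law
of $Y$ given $X\in L^\circ$. This law is bounded, and its variance is bounded away from zero. By the
Berry--Esseen theorem and Chebyshev's inequality, the sample variance is consistent and the
conditional coverage is $1-a+o(1)$, uniformly. Finally, on $\cE$ the pilot contributes a fraction
$(1+o(1))m/n=o(1)$ of $\#L$, which gives the stated length. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{t:sharp}}

Let $r=\lfloor\log(n/k)/\log4\rfloor$, so that $r\le s$ and $r\asymp\log n$. Let $\phi(u)$ equal $1$
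on $[0,1/4]$, $1/(4\sqrt u)$ on $(1/4,1/2]$, and $0$ elsewhere. Then $\int_0^u\phi=\sqrt u/2$ for
$u\in[1/4,1/2]$. Take $X$ uniform and
\[
Y=\tfrac12\prod_{j\le r}\phi(X^{(j)})+\tfrac12\,\xi,
\]
where $X^{(j)}$ is the $j$-th feature and $\xi$ is an independent fair sign.

For $u\in[1/4,1/2]^r$, let $R_u=\{x:x_j\le u_j\text{ for }j\le r\}$. It has volume at least
$4^{-r}\ge k/n$ and belongs to $\cR$. Its score is $z_0(R_u)=2^{-r-1}\sqrt n\ge\sqrt k/2\gg\tau$, and
each deleted condition multiplies this score by $2^{-1/2}$. By \eqref{eq:decomp}, on $\cE_0$ every
$R_u$ is a $((1+\varepsilon)\tau,1)$-discovery for $Z_0$.

The unit ball of $\ell_1^r$ has volume $2^r/r!$. So we can choose $N\ge r!/8^r$ points $u$ at pairwise
$\ell_1$ distance at least $1$, and then $\log N\gtrsim\ell_n$. Let $v_u\in\mathbb R^n$ be the unit
vector with entries $1_{R_u}(X_i)/\sqrt{\#R_u}$. Condition on features for which the count estimates
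in $\cE_0$ hold. Then $\|v_u\|_\infty\le2/\sqrt k$, and for distinct chosen points,
\[
v_u^\top v_{u'}=(1+o(1))\exp\Bigl(-\tfrac12\sum_j|\log u_j-\log u_j'|\Bigr)
\le\frac{1+o(1)}{e}\le\frac12.
\]

Sudakov minoration for Bernoulli processes \cite{Tal} states that $N$ vectors with pairwise Euclidean
distances at least $1$ and entries bounded by $B$ satisfy
$\E\max_uv_u^\top\xi\gtrsim\min\{\sqrt{\log N},1/B\}$, where $\xi$ is a vector of independent fair
signs. Here the minimum is at least of order $\sqrt{\ell_n}$.

We have $e(R_u)=q_u+v_u^\top\xi/2$, where $q_u$ depends only on the features. Let
$F(\xi)=\max_u|e(R_u)|$. Since $F(\xi)+F(-\xi)\ge\max_uv_u^\top\xi$, we get
$\E F\gtrsim\sqrt{\ell_n}$. The function $F$ is convex and $1/2$-Lipschitz, so its variance is $O(1)$
by the convex Poincar\'e inequality \cite[Ch.~3]{BLM}. Chebyshev's inequality completes the
proof. \qed

\subsection{Proof of Theorem~\ref{t:detect}}

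Let $R_S=\{x:x_j\le1-\alpha\text{ for }j\in S\}\in\cR$. Its volume $v=(1-\alpha)^s$ is at least $k/n$
and tends to zero. Put $\Delta=b\tau/\sqrt{nv}$, which also tends to zero. Under $P_S$, let
$Y\in\{\pm1\}$ have regression function $f_S=\Delta(1_{R_S}-v)$. Then $z_0(R_S)=b\tau(1-v)$, which
proves (a).

Let $n'=\lfloor(1-h)n\rfloor$ and $b_0=b^2(1-h)$, and choose $b_0<b_1<b_2<1$. The likelihood ratio is
$\mathcal L_S=\prod_{i\le n'}(1+Y_if_S(X_i))$. Under $P_S$, its logarithm has variance $O(s\log d)$
and mean at most
\[
(1+o(1))\,n'\Delta^2v/2=(b_0+o(1))\,s\log d.
\]
By Chebyshev's inequality, the truncated ratio
$\mathcal L_S'=\mathcal L_S\,1\{\mathcal L_S\le d^{b_1s}\}$ has $\E_0\mathcal L_S'\to1$.

Let $S$ and $S'$ be independent uniform sets of size $s$, and write $i=|S\cap S'|$. We have
$\PP[i\ge q]\le(s^2/d)^q=d^{-(1-o(1))q}$, and
\[
\E_0[\mathcal L_S\mathcal L_{S'}]=\bigl\{1+\Delta^2\bigl((1-\alpha)^{2s-i}-v^2\bigr)\bigr\}^{n'}.
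\]
We bound the average of $\E_0[\mathcal L_S'\mathcal L_{S'}']$ in three ranges.
\begin{itemize}
\item For $i=0$, the last display equals $1$.
\item For $1\le i<b_2s$, it is at most $\exp\{2s\log(d)(1-\alpha)^{(1-b_2)s}\}=d^{o(1)}$. This range
contributes at most $d^{-1+o(1)}$.
\item For $i\ge b_2s$, truncation gives $\E_0[\mathcal L_S'\mathcal L_{S'}']\le d^{b_1s}$. This range
contributes at most $d^{-(b_2-b_1-o(1))s}$.
\end{itemize}
So the average of $\mathcal L_S'$ over $S$ has mean $1-o(1)$ and second moment at most $1+o(1)$ under
$P_0$. It therefore tends to $1$ in $L^1(P_0)$, and so does the average of $\mathcal L_S$. The total
variation distance between the null law and the uniform mixture of the alternatives tends to zero,
which proves (b). \qed

\end{document}
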